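# Duality between cooperation and defection above a sharp mutation threshold in the Moran process with rare errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the iterated prisoner's dilemma, the replicator dynamics of unconditional cooperation, unconditional defection, and tit-for-tat is unchanged when time is reversed and the two unconditional strategies are exchanged. This duality has been reported to be absent from the Moran process. We show that a very small amount of mutation restores it in a large population, and we determine how much is needed. We consider the continuous-time Moran process of $N$ individuals with linear fitness. The error rate is at most of order $(\ln N/N)^{1/2}$, and the mutation rate lies between a negative power of $N$ and $O(1/N)$. As $N\to\infty$, the stationary distribution has a sharp transition at the mutation rate $\lambda_c(\ln N/N)^{3/2}$, with an explicit constant $\lambda_c$. Below it, defectors occupy the whole population. Above it, the distribution becomes symmetric between cooperators and defectors, so the level of cooperation jumps from zero to one half. The symmetry is maintained by a vanishing minority of tit-for-tat players.

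## I. Introduction

A symmetry of an infinite population need not survive in a finite one, where a rare strategy can be lost by chance. The iterated prisoner's dilemma offers a case in which this issue can be settled. In each round, a player either cooperates, paying $c>0$ to give the co-player $b>c$, or defects. The game is repeated indefinitely, and each move is flipped by error with probability $e$.

Let $x_1$, $x_2$, and $x_3$ be the fractions of unconditional cooperators (AllC), unconditional defectors (AllD), and tit-for-tat players (TFT). We write

$$z\equiv x_3,\quad s\equiv x_1-x_2,\quad \rho\equiv1-2e,\quad a\equiv\frac{b-c}{2},\quad D\equiv1+b-c .$$

The long-term payoffs per round against the whole population are [1]

$$p_{1,2}=a+\frac{\rho}{2}\left[bs\pm(b\rho z-c)\right],\qquad p_3=a+\frac{\rho}{2}(b-c\rho)s, \tag{1}$$

and their average is $\bar p=a[1+\rho s(1+\rho z)]$. The fraction of cooperative moves is $\bar p/(b-c)$. By $e=0$ we always mean the limit $e\to0$ of these formulas.

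Replicator dynamics (RD) is the system $\dot x_i=x_i(p_i-\bar p)$. From Eq. (1),

$$p_3-\bar p=-s\,v(z),\qquad p_1+p_2-2\bar p=s(c\rho-2a\rho^2z),\qquad p_1-p_2=\rho(b\rho z-c), \tag{2}$$

where $v(z)\equiv a\rho^2z-ce\rho$. Closed orbits in systems of this kind have long been known [2,3]. Baek, Yi, and Jeong [1] found that RD is self-dual: it is invariant under $t\to-t$ combined with $x_1\leftrightarrow x_2$. They also reported that they found no such symmetry in the Moran process. We ask under what conditions a finite population does obey it.

We use the Moran process with linear fitness [4] in continuous time. There are $N$ individuals, of which $n_i=Nx_i$ use strategy $i$. Each of these reproduces at rate $f_i\equiv1+p_i$. The intensity of selection is absorbed into $b$ and $c$, and we assume $c<1$ so that $f_i>0$. The offspring mutates to each of the other two strategies with probability $\mu/2$, and it replaces a uniformly chosen individual. Thus a $j$-player is replaced by an $i$-player at rate $N\phi_ix_j$, where

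$$\phi_i\equiv x_if_i+\frac{\mu}{2}\left(\bar f-3x_if_i\right),\qquad \bar f\equiv1+\bar p .$$

For $\mu=0$, the mean velocity of this process is exactly that of RD. For $\mu>0$, it has a unique stationary distribution $\pi_N$.

Finite populations of AllC, AllD, and TFT have been analyzed through the embedded Markov chain for $\mu\to0$ [5,6], under weak selection [7], and by expansion around the deterministic dynamics [8]. It has also been observed that frequent mutation can promote direct reciprocity [9]. For two strategies that do not stably coexist, the embedded chain is accurate whenever $\mu\ll1/(N\ln N)$ [10].

The mechanism closest to ours comes from population genetics. Neukirch and Bovier [11] showed that an unfit recessive allele survives for a polynomially long time because it decays only as $1/t$. Bovier, Coquille, and Neukirch [12] noted that this time is almost the square root of the population size. They proved, in the deterministic limit, that the allele can recover after a further mutation. TFT will play the role of that allele. To find the stationary distribution, however, we also need the small probability that the recovery fails.

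To state the result, define

$$h\equiv\sqrt{\frac{\ln N}{N}},\qquad \gamma_1\equiv\frac{a(1+a)}{2D},\qquad\gamma_2\equiv\frac{cD}{2(1+b)} .$$

We fix $b$ and $c$ and let $N\to\infty$. Throughout this work, $e$ and $\mu$ depend on $N$ in such a way that

$$e/h\to\eta\in[0,\infty),\qquad N^{-A}\le\mu\le A/N \tag{3}$$

for some constant $A$. Let $V(\zeta)\equiv a\zeta-c\eta$, and let $q_\lambda(\zeta)$ be the positive root of

$$\zeta q\,[Dq+V(\zeta)]=\gamma_2\lambda .$$

The critical constant $\lambda_c=\lambda_c(\eta)$ is the unique solution of

$$I(\lambda,\eta)\equiv\int_0^\infty\min\{V(\zeta),q_\lambda(\zeta)\}\,d\zeta=\frac12 . \tag{4}$$

We will prove the following statements under Eq. (3). Convergence means weak convergence on the simplex.

**(i)** If $\limsup\mu/h^3<\lambda_c$, then $\pi_N$ converges to the point mass at AllD.

**(ii)** If $\liminf\mu/h^3>\lambda_c$, then every limit point of $\pi_N$ is invariant under RD with $e=0$ and under $x_1\leftrightarrow x_2$. In particular, the mean fraction of cooperative moves tends to $1/2$.

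**(iii)** If in case (ii) we also have $\mu\le N^{-1-\delta}$ for some $\delta>0$, then $\pi_N$ converges to a distribution on the three homogeneous states, with weights

$$(w_{\rm AllC},w_{\rm AllD},w_{\rm TFT})=\frac{(\gamma_1,\gamma_1,\gamma_2)}{2\gamma_1+\gamma_2}. \tag{5}$$

For $\eta=0$, the critical constant is

$$\lambda_c(0)=\frac{1+b}{c}\sqrt{\frac{2(b-c)}{1+b-c}}\left[\int_0^{D/(1+D)}\frac{dt}{[t(1-t)]^{2/3}}\right]^{-3/2}. \tag{6}$$

## II. Stationary Structure

Let $L$ be the generator of the process and $L_0$ the generator with $\mu=0$. Their jump rates differ by $O(\theta)$, where $\theta\equiv N\mu\le A$. We write $\langle F\rangle$ for the average over $\pi_N$, and $\langle F;E\rangle\equiv\langle F\,1_E\rangle$. All our estimates come from inserting test functions into the identity $\langle LF\rangle=0$.

The symbols $\kappa$ and $C$ denote positive constants, independent of $N$ and of the state, which may change from line to line. Estimates are meant for large $N$, uniformly over the states concerned. A term is called *negligible* if it is $O(N^{-m})$, where $m$ can be taken as large as we wish. Because $\mu\ge N^{-A}$, such terms can be dropped below.

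The number $n_i$ increases at rate $T_i^+=N\phi_i(1-x_i)$ and decreases at rate $T_i^-=n_i(\bar f-\phi_i)$. Hence

$$T_i^+-T_i^-=n_i(f_i-\bar f)+\frac\theta2(\bar f-3x_if_i). \tag{7}$$

For a smooth function of $z$, Taylor's formula gives

$$LF=-szvF'+O\!\left(\mu|F'|+\frac{z+\mu}{N}\sup|F''|\right), \tag{8}$$

where the supremum is over points within $1/N$ of $z$. For fixed $r\in(0,1)$, we also have

$$L_0r^{n_i}=n_ir^{n_i-1}(1-r)\left[\bar f-rf_i+O(x_i)\right]. \tag{9}$$

Suppose that $\theta\to0$ and that $\bar f/f_i-r$ is bounded away from zero. For $1\le n_i\le\ln^2N$, the quantity $Lr^{n_i}$ then has the sign of $\bar f/f_i-r$ and magnitude at least $\kappa r^{n_i}$. It is negligible for larger $n_i$, and it equals $-\theta\bar f(1-r)/2$ at $n_i=0$.

The ratio $\bar f/f_1$ at the TFT vertex and the ratio $\bar f/f_2$ at the AllC vertex tend respectively to

$$r_1\equiv\frac{1+a}{D},\qquad r_2\equiv\frac{D}{1+b}.$$

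Thus $\gamma_1=(1+a)(1-r_1)/2$ and $\gamma_2=D(1-r_2)/2$.

### A. Criterion for the symmetry

For smooth $F$, the function $LF$ converges uniformly to the derivative of $F$ along RD with $e=0$. Every limit point $\pi$ of $\pi_N$ is therefore invariant under this flow. The open edges of the simplex carry no mass, because the motion on them is strictly monotone.

In the interior, Eq. (2) with $e=0$ shows that

$$\sum_{i=1,2}\left(\ln\frac{x_i}{z}-\frac ca\,\frac{x_i}{z}\right) \tag{10}$$

is conserved. This is a strictly concave function of $(x_1/z,x_2/z)$ with compact level sets. Its nondegenerate maximum is the only interior fixed point, $x_1=x_2=a/b$. Every other level set is a periodic orbit. The exchange $x_1\leftrightarrow x_2$ maps this orbit onto itself, and by the duality it preserves the time spent on each arc.

The interior part of $\pi$ is thus symmetric. Only the masses at AllC and AllD can differ, so

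$$\pi\text{ is symmetric if and only if }\int s\,d\pi=0. \tag{11}$$

### B. Rare mutation

In this subsection we assume $\mu\le N^{-1-\delta}$ with $0<\delta<1$. Appendix A derives three estimates, valid for $h\ln^2N\le z_*\le(\ln N)^{-2}$ and any fixed $\xi>0$:

$$\pi_N(n_1n_2=0,\ z_*\le z<1)\le C\left(\frac{\theta}{z_*}+\frac1{Nz_*^2}\right), \tag{12}$$

$$\pi_N(n_1n_2>0,\ \xi\le z\le1-\xi)\le\theta N^{-\delta/3}, \tag{13}$$

$$\pi_N(n_1n_2>0)\to0. \tag{14}$$

By Eq. (12) with $z_*=(\ln N)^{-2}$ and Eq. (14), every limit point is supported on the three vertices. We pass to a convergent subsequence and call the limiting weights $w_1$, $w_2$, and $w_3$. We now show that

$$\gamma_2w_1=\gamma_1w_3. \tag{15}$$

Let $\chi_0(z)\in[0,1]$ be smooth, equal to one for $z\le1/3$ and to zero for $z\ge2/3$. Take

$$F=\chi_0\,r^{n_2}+(1-\chi_0)(1-\tilde r^{\,n_1}),$$

where $r\neq r_2$ and $\tilde r\ne r_1$ lie in $(0,1)$. Choose $\xi$ small compared with $|r-r_2|$ and $|\tilde r-r_1|$.

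In the band $\xi\le z\le1-\xi$, we have $LF=O(1)$. By Eq. (13), its states with $n_1n_2>0$ contribute $o(\theta)$ to $\langle LF\rangle$. On each of the two edges crossing the band, $F$ is exponentially close to a constant, so $LF=O(\theta)$. These states have probability $o(1)$ and also contribute $o(\theta)$.

Outside the band, the states with $n_2=0$, $z<\xi$ and those with $n_1=0$, $z>1-\xi$ together contribute

$$\frac\theta2\left[-D(1-r)w_1+(1+a)(1-\tilde r)w_3+o(1)\right].$$

By Eq. (9), the remaining contribution is nonnegative, up to a negligible term, if $r<r_2$ and $\tilde r>r_1$. It is nonpositive if both inequalities are reversed. Letting $(r,\tilde r)\to(r_2,r_1)$ in these two ways proves Eq. (15).

## III. Mutation Threshold

A heuristic argument explains the scale of the threshold. At $e=0$, RD gives

$$\frac{d}{dt}\frac1z=a(x_1-x_2).$$

The TFT minority therefore shrinks as $1/t$ while AllC prevails. Once AllD has taken over, TFT needs the same amount of time to come back, so defection lasts as long as the preceding cooperation did.

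This balance fails if TFT dies out. A cooperative period exceeds $t$ with probability about $\exp(-\gamma_2\theta t)$, and TFT is then lost with probability about $\exp(-CN/t^2)$. Optimizing over $t$ gives $\exp(-CN\mu^{2/3})$. After such a loss, defection lasts longer by a factor of $\sqrt N$, because a TFT mutant in AllD behaves like an advantageous recessive allele [13]. The two effects are comparable when $\mu\sim h^3$.

The proof uses the variables

$$\zeta\equiv z/h,\qquad\omega\equiv Nh^3=h\ln N,\qquad\lambda_N\equiv\mu/h^3=\theta/\omega .$$

### A. The critical constant

The function $q_\lambda$ decreases in $\zeta$. It is of order $\zeta^{-1/2}$ near zero and of order $\zeta^{-2}$ at infinity. It therefore crosses $V$ at a single point $\zeta_\times$, and

$$I(\lambda,\eta)=\min_{\zeta\ge0}\left[\int_0^\zeta V+\int_\zeta^\infty q_\lambda\right], \tag{16}$$

with the minimum at $\zeta_\times$. As $\lambda$ runs over $(0,\infty)$, $I$ increases strictly and continuously from $-c^2\eta^2/(2a)$ to infinity. Hence Eq. (4) has a unique solution.

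For $\eta=0$, $I$ is the area of the region $0\le q\le a\zeta$, $\zeta q(Dq+a\zeta)\le\gamma_2\lambda$. Substitute $a\zeta=\sigma(1-t)$ and $Dq=\sigma t$. The region becomes $t\le D/(1+D)$, $\sigma^3t(1-t)\le aD\gamma_2\lambda$, and the area element is $\sigma\,d\sigma\,dt/(aD)$. Thus

$$I(\lambda,0)=\frac{(\gamma_2\lambda)^{2/3}}{2(aD)^{1/3}}\int_0^{D/(1+D)}\frac{dt}{[t(1-t)]^{2/3}},$$

which gives Eq. (6).

### B. Three test functions

We call the region $\zeta\le\ln^2N$ the *strip*, and we let $\mathcal C$ be the set of states with $x_1\ge(\ln N)^{-3}$. In the strip, Eqs. (1), (2), and (7) give $f_3=1+a(1+s)+O(e)$ and

$$T_3^\pm=n_3\left[f_3+O(h\ln^2N)\right]+O(\theta),\qquad T_3^--T_3^+=n_3h\,[sV+o(1)]-\frac\theta2[\bar f+o(1)]. \tag{17}$$

The first function has the WKB form familiar from extinction problems [14]. Let $q(\zeta)\ge0$ be smooth, with $(1+\zeta)^2(q+|q'|)$ bounded. Define

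$$S(\zeta)\equiv\int_\zeta^\infty q,\qquad W\equiv N^{S(\zeta)} .$$

A jump $n_3\to n_3\pm1$ multiplies $W$ by $\exp[\mp hq+O(N^{-1}(1+\zeta)^{-2})]$. Expanding to second order and using Eq. (17), we obtain in the strip

$$LW=\omega W\left[\zeta q(f_3q+sV)+o(1)\right]. \tag{18}$$

The bracket is bounded. For $n_2\le\ln^2N$, it equals $\zeta q(Dq+V)+o(1)$.

The second function depends on a constant $\varepsilon\ne0$:

$$P(\zeta)\equiv\frac{[V(\zeta)+\varepsilon]^2}{2a},\qquad U\equiv\int_\zeta^\infty N^{-P(\zeta')}d\zeta' .$$

Outside the strip, $N^{-P}$, $U$, and $LU$ are negligible. Inside it, integration over an interval of length $(\ln N)^{-3}$ shows that $U\ge N^{-P-o(1)}$. A jump $n_3\to n_3\pm1$ changes $U$ by $\mp(Nh)^{-1}N^{-P}[1\mp hP'/2+o(h)]$. Moreover, $1+s=2x_1+z$ implies $sV+f_3P'=\varepsilon+O(x_1\ln^2N)+o(1)$. Equation (17) therefore yields

$$LU=N^{-P}\left\{z\left[\varepsilon+O(x_1\ln^2N)+o(1)\right]-\frac{\mu}{2h}\left[\bar f+o(1)\right]\right\}. \tag{19}$$

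Outside $\mathcal C$, the first bracket is $\varepsilon+o(1)$.

The third function indicates that AllD has not yet taken over. For any $r\in(r_2,1)$, Appendix B constructs $u(n_2)\in[0,1]$ with $u(0)=1$, $u(1)\le r$, and $u\ge N^{-1/4-o(1)}$ on $\mathcal C$. Up to negligible terms, it satisfies in the strip

$$Lu\le-\kappa u\quad\text{for }n_2\ge1,\qquad\quad\sum_{2\leftrightarrow3}(\text{rate})\,|\Delta u|\le N^{-1/4+o(1)}u\quad\text{for }n_2\ge0 . \tag{20}$$

The sum runs over the two jumps that exchange an AllD player and a TFT player, and $\Delta$ denotes the change in a jump. For a function $X$ of $n_3$, we have

$$L(uX)=X\,Lu+u\,LX+\sum_{2\leftrightarrow3}(\text{rate})\,\Delta u\,\Delta X .$$

In the strip, the relative changes of $W$ and $U$ in one jump are at most $N^{-1/2+o(1)}$. The last term is therefore $o(\omega)uW$ for $X=W-1$, and $o(\omega)uU$ for $X=U$.

### C. Above the threshold

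Choose $\lambda$ with $\lambda_c<\lambda<\liminf\lambda_N$. We first show that TFT rarely becomes scarce in a cooperative period.

Take $q$ with compact support and $0\le q\le q_\lambda$. By convexity in $q$, we have $\zeta q(Dq+V)\le\gamma_2\lambda$. Take $r>r_2$ so close to $r_2$ that $\frac12D(1-r)\liminf\lambda_N>\gamma_2\lambda$. We claim that $F=u(W-1)$ satisfies

$$LF\le\omega\,(C-\kappa W1_{\mathcal C}). \tag{21}$$

Outside the strip, this is trivial because $LF=0$ and $W=1$. Inside it, there are two cases.

- If $n_2=0$, then $Lu\le-\theta\bar f(1-r)/2\le-(\gamma_2\lambda+2\kappa)\omega$ for small $\kappa$. Equation (18) gives $LW\le[\gamma_2\lambda+o(1)]\omega W$, and Eq. (21) follows.
- If $n_2\ge1$, then $LF\le u[-\kappa(W-1)+C\omega W]$. This is at most $C\omega$ when $W\le2$. When $W>2$, it is at most $-\kappa uW/3$, and $u\gg\omega$ on $\mathcal C$.

Averaging Eq. (21) gives $\langle N^S;\mathcal C\rangle\le C$.

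Next, we average Eq. (19) with $\varepsilon<0$. Its first term is nonpositive outside $\mathcal C$ and at most $hN^{-P+o(1)}$ inside. Since $\bar f\ge1$,

$$\frac{\mu}{3h}\langle N^{-P}\rangle\le hN^{o(1)}\langle N^{-P};\mathcal C\rangle\le hN^{-\min(P+S)+o(1)} .$$

Because $\mu\ge\lambda h^3$, we obtain

$$\langle N^{-P}\rangle\le N^{1/2-\min(P+S)+o(1)}. \tag{22}$$

Let $\zeta_0\equiv c\eta/a$ be the zero of $V$. As $\varepsilon\to0$ and $q\to q_\lambda$ in $L^1$, Eq. (16) gives

$$\min(P+S)\to\frac{c^2\eta^2}{2a}+I(\lambda,\eta),\qquad\max_{[0,\zeta_0]}P\to\frac{c^2\eta^2}{2a}.$$

Since $I(\lambda,\eta)>1/2$, we can fix $\varepsilon$, $q$, and $\zeta_1>\zeta_0$ so that $\max_{[0,\zeta_1]}P+1/2<\min(P+S)$. Equation (22) and Markov's inequality then imply

$$\pi_N(\zeta\le\zeta_1)\to0. \tag{23}$$

Finally, let $\chi(\zeta)\in[0,1]$ be smooth, equal to zero for $\zeta\le(\zeta_0+\zeta_1)/2$ and to one for $\zeta\ge\zeta_1$. Define $\tau(z)$ by $\tau'=\chi/(zv)$. On the support of $\chi$, we have $v\ge\kappa z$ and $z\ge\kappa h$, so $\tau'=O(z^{-2})$ and $\tau''=O(z^{-3})$. Equation (8) gives, on the whole simplex,

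$$L\tau=-s\chi+O\!\left(\frac1{Nh^2}\right)=-s\chi+O\!\left(\frac1{\ln N}\right).$$

Thus $\langle s\chi\rangle\to0$, and Eq. (23) gives $\langle s\rangle\to0$. By Eq. (11), this proves (ii). Under the additional assumption of (iii), we have $w_1=w_2$ together with Eq. (15), which proves Eq. (5).

### D. Below the threshold

Choose $\lambda$ with $\limsup\lambda_N<\lambda<\lambda_c$, and let $\zeta_\times$ be the corresponding crossing point. Section II B now applies with $\delta=1/3$.

We first bound the probability of finding AllD absent and TFT scarce. Take $F=(1-u)U$ with $\varepsilon>0$. Outside the strip, $LF$ is negligible. Inside it, there are three cases.

- If $n_2=0$, then $F=0$, and the creation of an AllD mutant gives $LF\ge\kappa\theta U$.
- If $n_2\ge1$, Eq. (20) gives $LF\ge(1-u)LU+\kappa uU$. On $\mathcal C$, this is nonnegative because $|LU|\le N^{-1/2+o(1)}U$.
- If $n_2\ge1$ and the state is outside $\mathcal C$, we use the same bound with $LU\ge N^{-P}(\varepsilon z/2-C\mu/h)$. This can be negative only for $\zeta=O(\mu/h^2)=o(1)$. Hence $LF\ge-(\mu/h)N^{-P(0)+o(1)}$.

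Averaging gives $\langle U;n_2=0\rangle\le N^{-1/2-P(0)+o(1)}$. As $U$ is decreasing, it follows that

$$\pi_N(n_2=0,\ \zeta\le\zeta_\times)\le N^{P(\zeta_\times)-P(0)-1/2+o(1)}. \tag{24}$$

We next show that a definite share of each cooperative period is spent in these states on average. Take $q=q_\lambda$ on $[\zeta_\times,\infty)$, and continue it smoothly to $[0,\zeta_\times]$ with $q\ge0$ and $\int_0^{\zeta_\times}q\le\varepsilon$. Let $W_*=1+o(1)$ be the value of $W$ at $\zeta=\ln^2N$. This time choose $r<r_2$, so close to $r_2$ that $\frac12D(1-r)\limsup\lambda_N<\gamma_2\lambda$. Put

$$F=r^{n_2}\max\{W-W_*,0\}.$$

Outside the strip, $F=0$ and hence $LF\ge0$. Inside it, $LF\ge L[r^{n_2}(W-W_*)]$. The states with $n_2>\ln^2N$ contribute negligibly.

For $n_2=0$, Eq. (18) gives

$$LF\ge\omega W\left[\zeta q(Dq+V)-\tfrac12D(1-r)\lambda_N-o(1)\right].$$

This is at least $\kappa\omega$ for $\zeta>\zeta_\times$, and at least $-C\omega N^{S(0)}$ otherwise.

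For $1\le n_2\le\ln^2N$, the jumps $2\leftrightarrow3$ have rate at most $N^{-1/2+o(1)}$. Equations (9) and (18) then give

$$LF\ge r^{n_2}\left\{\kappa(W-W_*)+\omega W\left[\zeta q(Dq+V)-o(1)\right]\right\}\ge0 .$$

To see the last inequality, note that both terms are nonnegative for $\zeta\ge\zeta_\times$. For $\zeta<\zeta_\times$, we have $W-W_*\ge W/2$, so the first term dominates.

Averaging and using Eqs. (16) and (24), we obtain

$$\pi_N(n_2=0,\ \zeta\le\ln^2N)\le CN^{S(0)}\,\pi_N(n_2=0,\ \zeta\le\zeta_\times)\le N^{I(\lambda,\eta)-1/2+\varepsilon(1+\zeta_\times)+o(1)} .$$

This tends to zero for small $\varepsilon$, because $I(\lambda,\eta)<1/2$. For $z_*=h\ln^2N$, the right-hand side of Eq. (12) is $O(1/\ln N)$. Together with Eq. (14), these bounds give $w_1=0$. Equation (15) then gives $w_3=0$, which proves (i).

## IV. Discussion and Summary

The result suggests two reasons why the duality can be missed in the Moran process. One is the limit of vanishing mutation, which lies on the defective side of the threshold. The other is the unit of time. Births occur at total rate $N\bar f$, so the Moran chain with one birth per step has a stationary distribution proportional to $\bar f\pi_N$. Statement (i) holds for that chain as well. In case (iii), however, its weights on AllC and AllD are in the ratio $(1+b-c):1$. The two strategies prevail for equal lengths of time, but more births take place under AllC.

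The result also limits the use of the embedded Markov chain. At $e=0$, no two of our strategies stably coexist. The fixation probability of TFT in AllD is $O(N^{-1/2})$, and that of AllC in AllD is exponentially small. Those of AllC in TFT and of AllD in AllC are of order one. The embedded chain therefore puts almost all its weight on AllD. For $\mu=N^{-5/4}$, say, the population is nearly homogeneous almost all the time, and the two-strategy criterion $\mu\ll1/(N\ln N)$ of Ref. [10] holds. Nevertheless, the true weights are those of Eq. (5). The embedded chain fails because it omits the TFT minority, whose size records how long cooperation has lasted.

Two features of the formulas are worth noting. First, if $b$ and $c$ are scaled to zero in Eq. (5), the weights tend to $\left(\frac{b-c}{2b},\frac{b-c}{2b},\frac cb\right)$. These are the coordinates of the interior fixed point in Ref. [1] at $e=0$, which reappear here as fractions of time. Second, the scaling $I(t^3\lambda,t\eta)=t^2I(\lambda,\eta)$ shows that $\lambda_c(\eta)/\eta^3$ has a positive finite limit as $\eta\to\infty$. For large $\eta$, the critical mutation rate is thus of order $e^3$.

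We have made no claim exactly at the threshold, for a fixed positive error rate, for $N\mu\to\infty$, or for nonlinear fitness. Our estimates also contain factors of $N^{o(1)}$, so they do not locate the transition precisely at moderate $N$.

In summary, we have determined when a large Moran population of AllC, AllD, and TFT inherits the duality of RD, for the rare errors and mutations specified in Eq. (3). Below the mutation rate $\lambda_c(\ln N/N)^{3/2}$, the occasional extinction of TFT leaves AllD in control almost all the time. Above it, such extinctions are too rare to matter, and cooperation and defection become equally frequent.

## Appendix A: Derivation of Eqs. (12)–(14)

Here $\theta\le N^{-\delta}$. In each part, $B$ denotes a sufficiently large constant.

### 1. The edges

Let $\chi\in[0,1]$ be smooth, equal to zero on $[0,1/2]$ and to one on $[1,\infty)$. Define $\tau$ by $\tau(0)=0$ and $\tau'=\chi(z/z_*)/(zv)$. Put

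$$F=\tau(z)-\ln(k+B),\qquad k\equiv N-n_3 .$$

Since $v\ge\kappa z$ for $z\ge z_*/2$, we have $\max|F|=O(1/z_*)$.

Let $E$ be the edge $n_2=0$ (upper sign) or $n_1=0$ (lower sign), so that $s=\pm(1-z)$ on $E$. Equations (7) and (8), together with $T_3^\pm=O(k+\theta)$, give on $E$

$$\mp LF=(1-z)\chi(z/z_*)+\frac{k}{k+B}\left[zv+O\!\left(\frac1{k+B}\right)\right]+O\!\left(\theta+\frac1{Nz_*^2}\right).$$

For $z\ge1/2$, the bracket is at least $\kappa$ if $B$ is large. For $z<1/2$, it is at least $-C(e^2+1/N)\ge-C/(Nz_*^2)$. Therefore,

$$\mp LF\ge\kappa\,1_{\{z_*\le z<1\}}-C\left(\theta+\frac1{Nz_*^2}\right)\qquad\text{on }E .$$

The stationary flux out of $E$ is $O(\theta)$, because leaving requires a mutation. It equals the flux into $E$. Hence $\langle L(1_EF)\rangle=0$ implies $\langle LF;E\rangle=O(\theta/z_*)$, and Eq. (12) follows.

### 2. The interior

Set $z_*=(\ln N)^{-2}$ and $\alpha=1-\delta/2$. Where $v>0$, define

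$$G(z)\equiv\int_1^z\frac{c\rho-2a\rho^2t}{t\,v(t)}\,dt,\qquad\Psi\equiv\left[x_1x_2\exp G(z)\right]^\alpha .$$

Elsewhere put $\Psi=0$. By Eq. (2), $\Psi$ is exactly conserved by RD. At $e=0$, the function $\alpha^{-1}\ln\Psi$ equals Eq. (10) up to a constant.

The function $G$ is bounded above, and $G\le-\kappa\ln^2N$ for $z\le2z_*$. The states with $z<z_*$ will therefore contribute negligibly. For $z\ge z_*/2$, we have $G'=O(z^{-2})$ and $G''=O(z^{-3})$.

Consider a state with $n_1n_2>0$ and $z\ge z_*$, and let $R\equiv1/x_1+1/x_2$. A jump multiplies $\Psi$ by

$$\left(1+\frac{\Delta n_1}{n_1}\right)^{\alpha}\left(1+\frac{\Delta n_2}{n_2}\right)^{\alpha}\left[1+\frac{\alpha G'\Delta n_3}{N}+O\!\left(\frac{|\Delta n_3|}{N^2z^4}\right)\right].$$

We apply $(1+t)^\alpha\le1+\alpha t-\kappa t^2$, valid for $|t|\le1$, and sum over the jumps of $L_0$. The linear terms cancel because $\Psi$ is conserved. The negative squares contribute at most $-\kappa(R-2)/N$. All other terms contribute $O(z^{-3}/N)$. Thus

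$$NL_0\Psi\le\Psi\,(-\kappa R+Cz^{-3}). \tag{A1}$$

To compensate for the positive term, introduce $y\equiv z^{-3}\ln(x_1/x_2)$. By Eq. (2) and Young's inequality, its derivative along RD satisfies

$$\dot y=z^{-3}\left[\rho(b\rho z-c)+3sv\ln\frac{x_1}{x_2}\right]\le-\frac c2z^{-3}+C(\ln R)^3 .$$

For large $B$, there is consequently a compact subset $\Omega$ of the open simplex, independent of $N$, outside which

$$-\kappa R+Cz^{-3}+B\dot y\le-\kappa R/2 . \tag{A2}$$

Here $\kappa$ and $C$ are the constants of Eq. (A1).

With a constant $M$ to be chosen, define

$$F\equiv1-\exp(-M\Psi)+\frac{BM}{N}H,\qquad H\equiv\Psi\exp(-M\Psi)\,y,$$

where $H=0$ if $\Psi=0$. The second derivatives of $H$ obey $|\partial_i\partial_jH|\le N^{o(1)}\Psi/(x_ix_j)$. Taylor's formula gives

$$L_0H=\Psi\exp(-M\Psi)\left[\dot y+O(N^{-1+o(1)}R)\right].$$

This estimate also covers a jump that removes the last AllC or AllD player. Such a jump has rate $O(1)$, and it occurs only where $R\ge N$.

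By concavity, $L_0[1-\exp(-M\Psi)]\le M\exp(-M\Psi)L_0\Psi$. Equations (A1) and (A2) now yield, for any fixed $M>0$,

$$NL_0F\le-\kappa\Psi R \tag{A3}$$

outside $\Omega$.

On $\Omega$, a second-order expansion gives

$$NL_0F=M\exp(-M\Psi)\left[\mathcal A+B\Psi\dot y-M\Gamma\right]+o(1),$$

$$\mathcal A\equiv\frac12\sum_{i\ne j}f_ix_ix_j(\partial_i-\partial_j)^2\Psi,\qquad\Gamma\equiv\frac12\sum_{i\ne j}f_ix_ix_j\left[(\partial_i-\partial_j)\Psi\right]^2,$$

where all functions may be evaluated at $e=0$. At the interior fixed point, $\dot y=0$ and $\mathcal A<0$, because $\Psi$ has a nondegenerate maximum there. At every other point, $\Gamma>0$. By compactness, we can fix $M$ so large that the bracket is negative throughout $\Omega$. Equation (A3) then holds on $\Omega$ as well.

It remains to include mutation. At the states just considered, $|(L-L_0)F|\le\theta N^{-1+o(1)}\Psi R$, which is absorbed by Eq. (A3). If $n_1n_2=0$, then $L_0F=0$ and $LF\le C\theta N^{-\alpha}$. Moreover, $LF=0$ at $z=1$. Averaging and using Eq. (12), we find

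$$\langle\Psi R;\ n_1n_2>0,\ z\ge z_*\rangle\le C\theta N^{1-\alpha}\,\pi_N(n_1n_2=0,\ z_*\le z<1)\le\theta N^{-\delta/2+o(1)} .$$

For $\xi\le z\le1-\xi$, we have $\Psi R\ge\kappa(x_1x_2)^{\alpha-1}(x_1+x_2)\ge\kappa\xi$. This proves Eq. (13).

### 3. The remaining states

Let $Y\equiv\ln(n_1+B)-\ln(n_2+B)$. Taylor's formula gives

$$L_0\ln(n_i+B)=\frac{n_i}{n_i+B}\left[f_i-\bar f+O\!\left(\frac1{n_i+B}\right)\right].$$

Up to terms of $O(\xi)$, the pair $(f_1-\bar f,\,f_2-\bar f)$ equals $(-cx_2,\,cx_1)$ for $z<\xi$ and $(a,-a)$ for $z>1-\xi$. In the former region, at least one of $n_1$ and $n_2$ exceeds $N/3$. Choose first $B$ large and then $\xi$ small. For $n_1n_2>0$, we then have $L_0Y\le-\kappa$ if $z<\xi$, and $L_0Y\ge\kappa$ if $z>1-\xi$.

With $\chi_0$ as in Sec. II B, take

$$F=1_{\{n_1n_2>0\}}\left[2\ln N+(2\chi_0-1)Y\right].$$

The bracket is nonnegative everywhere, so the indicator can only lower $L_0F$ at a state with $n_1n_2>0$. At such a state, $L_0F\le C\ln N$ in the band $\xi\le z\le1-\xi$, and $L_0F\le-\kappa$ outside it. At all other states, $L_0F=0$. Mutation adds $O(\theta\ln N)$. Averaging and using Eq. (13), we obtain $\pi_N(n_1n_2>0)\le C\theta\ln N$, which proves Eq. (14).

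## Appendix B: Derivation of Eq. (20)

Write $k=n_2$. Choose $\varrho\in(r_2,r)$ and a large integer $m$, and define

$$u(k)\equiv(1-\nu)\varrho^k+\nu g(k),\qquad g(k)\equiv(k+1)^{-1/4}(1-k/N)^m,$$

where $\nu>0$ is a small constant. Then $u$ is decreasing, $u(0)=1$, and $u(1)\le\varrho+\nu\le r$. On $\mathcal C$, we have $1-k/N\ge(\ln N)^{-3}$, so $u\ge N^{-1/4-o(1)}$.

If $N-k<N^{3/4}$, all terms in Eq. (20) are $O(N^{1-m/4})$ and hence negligible. We may therefore assume $N-k\ge N^{3/4}$, which implies $z=o(1-x_2)$ in the strip.

For $k\ge1$, the rates without mutation are $T_2^+=\Theta f_2$ and $T_2^-=\Theta[f_2-c+o(1)]$, where $\Theta\equiv k(1-x_2)\ge1/2$. Since $f_2\le1+b$ and $(1-\varrho)(1+b)<c$,

$$L_0\varrho^k=\Theta\varrho^{k-1}(1-\varrho)\left[(1-\varrho)f_2-c+o(1)\right]\le-\kappa\varrho^k .$$

Next, put

$$\Lambda\equiv-\frac{g'}{g}=\frac1{4(k+1)}+\frac m{N-k}.$$

Then $\Theta\Lambda\ge1/8$ and $g''=O(\Lambda^2g)$, so that

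$$L_0g=-\Theta\Lambda g\,[c+o(1)+O(\Lambda)] .$$

This is at most $-cg/16$ once $k$ exceeds a constant $k_0$, and it is bounded for $k\le k_0$. For small $\nu$, we conclude that $L_0u\le-\kappa u$ for all $k\ge1$.

If $3x_2f_2\le\bar f$, mutation raises $T_2^+$ and lowers $T_2^-$, which only decreases $Lu$. Otherwise $k\ge\kappa N$, and mutation contributes $O(\theta)(\Lambda g+\varrho^k)=o(u)$. This proves the first part of Eq. (20).

For every $k\ge0$, the jumps $2\leftrightarrow3$ have total rate $N(\phi_2z+\phi_3x_2)=O[(k+1)h\ln^2N]$ in the strip. We also have $(k+1)\Lambda=O(N^{1/4})$ and $(k+1)\varrho^k=O(g)$. Hence $(k+1)|\Delta u|\le CN^{1/4}u$, which proves the second part.
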